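\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Streaming Gradient Boosting in Three Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming Gradient Boosting (SGB) trains $N$ weak learners together in one pass over the data. Hu, Sun, Venkatraman, Hebert and Bagnell proved that, for smooth and strongly convex losses, its average regret and excess risk decay exponentially in $N$. We reprove this theorem with one chain of three inequalities. Each inequality is one of the theorem's hypotheses, written in terms of the same quadratic function. The proof needs no auxiliary lemma, covers the original algorithm and step size, and gives a sharper bound that holds for finite streams. We also give a short proof of the companion $O(\ln N/N)$ bound for non-smooth losses.
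\end{abstract}

\section{INTRODUCTION}

Gradient boosting \citep{friedman,mason} builds an accurate predictor in stages, each of which fits a simple model to the gradient of the current loss. When the data arrive as a stream, the stages cannot wait for one another and must all learn at once. \citet{hu} proposed SGB for this setting. Their main result (their Theorem 5.1) concerns $\lambda$-strongly convex, $\beta$-smooth losses bounded by $B$, and weak learners with edge $\gamma$. It states that, on long streams, the average regret and the excess risk are at most
\[
2B\Big(1-\frac{\gamma^2\lambda}{16\beta}\Big)^N .
\]

In this work we give a direct proof. If $\bg$ is the sequence of gradients that a weak learner must fit, let $Q(\bv)$ be the square loss saved by predicting $\bv$ in place of zero. All three hypotheses are statements about $Q$. By smoothness, a stage lowers the loss by a fixed multiple of the learner's saving. By the edge, the learner saves a $\gamma$ fraction of what any competitor saves. By strong convexity, the competitor that steps toward the best predictor saves a fixed multiple of the current regret. So every stage removes a fixed fraction of the regret.

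The second guarantee of \citet{hu}, for non-smooth losses, has a much longer proof. We reduce it to one telescoping inequality and a one-line induction.

\section{RELATED WORK}

\citet{grubb} proved exponential convergence of batch gradient boosting under an edge assumption. They worked in the empirical $L^2$ space, as we do. \citet{beygelzimer} analyzed online gradient boosting by relating the regrets of consecutive partial sums, a plan that both \citet{hu} and we follow. Later work uses other notions of weak learning \citep{brukhim,noarov}. We know of no later proof written for the SGB theorem itself.

The closest argument comes from gradient descent with biased gradients \citep{beznosikov,ajalloeian}. If the stream is viewed as one vector, the edge becomes the bias condition of \citet{ajalloeian}. In the unconstrained case their Lemma 2 and Theorem 6 then give our bound \eqref{eq:regret}, so we do not claim its rate as new. This is the shortest earlier route that we know. It proves a descent lemma in terms of the gradient norm, converts that norm to regret by the Polyak--\L{}ojasiewicz (PL) inequality, and unrolls a recursion with an additive error. We instead compare the upper and lower quadratic models directly, by rescaling. That device is also known: \citet{ksj} use it for Newton steps that are solved to multiplicative accuracy. Our contribution is to apply it to SGB, where the edge is exactly such an accuracy guarantee.

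Table~\ref{tab:steps} lists the steps that disappear. The saving over the biased-gradient route is smaller than the saving over the original proof, and both short arguments rest on completing a square.

\begin{table}[h]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Intermediate step & Hu et al. & Biased gradients & Here\\
\midrule
Lemma bounding $\ip{\bg}{\bh}$ from below & yes & no & no\\
Lemma bounding $\|\bh\|^2$ from above & yes & no & no\\
Optimization of the step size & yes & no & no\\
Descent bound in terms of $\|\bg\|^2$ & yes & yes & no\\
PL inequality, derived from strong convexity & yes & yes & no\\
Geometric sum of error terms & yes & yes & no\\
\bottomrule
\end{tabular}
\caption{Steps in three proofs of the regret bound. Here $\bh$ is a weak learner's output.}
\label{tab:steps}
\end{table}

For non-smooth losses, SGB carries residuals forward as in \citet{grubb}. In optimization this mechanism is called error feedback, and it is usually analyzed through a virtual iterate \citep{stich,ef}. That analysis does not extend directly to projected or proximal steps \citep{gao}. Our potential is a multiple of the squared distance from the virtual iterate to the comparator, with the squared residual left out. Its two terms also telescope, separately, in the proof of \citet{hu}. Keeping them together lets us follow the gradient descent analysis of \citet{hazan}.

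\section{PRELIMINARIES}

Predictions lie in a convex set $\cY\subseteq\mathbb{R}^m$. For $0<\lambda\le\beta$, a loss $\ell$ is $\lambda$-strongly convex if the left inequality below holds for all $y,w\in\cY$, and $\beta$-smooth if the right one does:
\begin{equation}\label{eq:def}
\frac{\lambda}{2}\|w-y\|^2\le \ell(w)-\ell(y)-\nabla\ell(y)^\top(w-y)\le\frac{\beta}{2}\|w-y\|^2 .
\end{equation}
For a non-smooth loss, $\nabla\ell$ denotes a subgradient.

\subsection{Online Boosting Setup}

In round $t=1,\dots,T$ the booster sees $x_t$, predicts $y_t$, and then observes a loss $\ell_t$. It runs weak learners $\mathcal{A}_1,\dots,\mathcal{A}_N$. Their hypotheses $h_1^t,\dots,h_N^t$ depend only on earlier rounds and on internal randomness. The booster competes with a class $\mathcal{F}$ of $\cY$-valued predictors. We write $f^*$ for any member of $\mathcal{F}$, possibly chosen after seeing the stream, such as the best one in hindsight.

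We assume that the booster's partial sums lie in $\cY$ and that $|\ell_t|\le B$ on $\cY$.\footnote{\citet{hu} state their assumptions for all $y$, which is the case $\cY=\mathbb{R}^m$. We allow a smaller $\cY$ because a strongly convex function cannot be bounded on all of $\mathbb{R}^m$. The regret bound \eqref{eq:regret} uses $2B$ only to bound the average regret of the initial prediction $y_0$. With that quantity in place of $2B$, it holds for unbounded losses on $\mathbb{R}^m$.} In the \emph{stochastic setting}, the pairs $(x_t,\ell_t)$ and a test pair $(x,\ell)$ are i.i.d.

Bold letters denote sequences $\bv=(v_1,\dots,v_T)$ of vectors in $\mathbb{R}^m$, and we set
\[
\ip{\bv}{\bw}=\frac1T\sum_{t=1}^T v_t^\top w_t,\qquad \|\bv\|^2=\ip{\bv}{\bv},\qquad
L(\bv)=\frac1T\sum_{t=1}^T\ell_t(v_t),\qquad \bu=(f^*(x_t))_t .
\]
Thus $L(\by)-L(\bu)$ is the average regret of the predictions $\by$. For $\by,\bw\in\cY^T$ and $\bg=(\nabla\ell_t(y_t))_t$, the average of \eqref{eq:def} over the rounds is
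\begin{equation}\label{eq:L}
\frac{\lambda}{2}\|\bw-\by\|^2\le L(\bw)-L(\by)-\ip{\bg}{\bw-\by}\le\frac{\beta}{2}\|\bw-\by\|^2 .
\end{equation}

\section{WEAK ONLINE LEARNING}

The following is Definition 4.1 of \citet{hu}, divided by $T$.

\begin{definition}[Weak Online Learning Edge]
A learner has edge $\gamma\in(0,1]$ if, for each $\delta\in(0,1)$, its predictions $\bh=(h^t(x_t))_t$ and the regression targets $\bp$ that it receives satisfy, with probability at least $1-\delta$,
\begin{equation}\label{eq:edge}
\|\bp-\bh\|^2\le(1-\gamma)\|\bp\|^2+\varepsilon .
\end{equation}
Here $\varepsilon=R(T)/T$, and the excess loss $R(T)\ge0$ is $o(T)$ for each fixed $\delta$.
\end{definition}

Let $\mathcal{E}$ be the event that \eqref{eq:edge} holds for all $N$ learners. By the union bound, $\Pr(\mathcal{E})\ge1-N\delta$. Our regret bounds hold on $\mathcal{E}$ however the stream was generated, so they include the adversarial setting.

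\section{ALGORITHM}

\subsection{Smooth Loss Functions}

Algorithm~\ref{alg:sgb} restates SGB. Its predictor in round $t$ is $F_t=y_0-\eta\sum_i h_i^t$. At test time it uses $\bar F=\frac1T\sum_tF_t=y_0-\eta\sum_i\bar h_i$, where $\bar h_i=\frac1T\sum_t h_i^t$.

\begin{algorithm}[h]
\caption{SGB \citep{hu}}\label{alg:sgb}
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE Observe $x_t$. Put $y_t^0=y_0$ and $y_t^i=y_t^{i-1}-\eta h_i^t(x_t)$ for $i=1,\dots,N$.
\STATE Predict $y_t=y_t^N$ and observe $\ell_t$.
\STATE Update each $\mathcal{A}_i$ on input $x_t$ with regression target $g_t^i=\nabla\ell_t(y_t^{i-1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:smooth}
Let the losses be $\lambda$-strongly convex and $\beta$-smooth, and let every weak learner have edge $\gamma$. Run Algorithm~\ref{alg:sgb} with any $0<\eta\le1/\beta$. Then, on $\mathcal{E}$,
\begin{equation}\label{eq:regret}
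\frac1T\sum_{t=1}^T\big[\ell_t(y_t)-\ell_t(f^*(x_t))\big]\le r:=2B(1-\eta\gamma\lambda)^N+\frac{\varepsilon}{2\gamma\lambda}.
\end{equation}
In the stochastic setting,
\begin{equation}\label{eq:risk}
\E\big[\ell(\bar F(x))-\ell(f^*(x))\big]\le r+2BN\delta .
\end{equation}
\end{theorem}

This contains Theorem 5.1 of \citet{hu}. Their step size $\eta=\frac{\gamma}{\beta(8-4\gamma)}$ lies between $\frac{\gamma}{8\beta}$ and $\frac1{4\beta}$. So, letting $T\to\infty$ and then $\delta\to0$, both right-hand sides tend to
\[
2B(1-\eta\gamma\lambda)^N\le2B\Big(1-\frac{\gamma^2\lambda}{8\beta}\Big)^N\le2B\Big(1-\frac{\gamma^2\lambda}{16\beta}\Big)^N .
\]
The step size $\eta=1/\beta$ requires no knowledge of $\gamma$ and gives the better factor $1-\gamma\lambda/\beta$. This matches the batch rate of \citet{grubb}, whose edge parameter is our $\sqrt\gamma$.

The proof is in Appendix~\ref{app:smooth}. At stage $i$ it evaluates $Q(\bv)=\|\bg^i\|^2-\|\bg^i-\bv\|^2$ at two points: the learner's output $\bh^i=(h_i^t(x_t))_t$ and the competitor $\lambda(\by^{i-1}-\bu)$.

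\paragraph{Remark} Because the proof does not pass through the PL inequality, it needs the edge against this one competitor only. That is, \eqref{eq:regret} holds whenever $Q(\bh^i)\ge\gamma\,Q(\lambda(\by^{i-1}-\bu))-\varepsilon$ at every stage. For $\ell_t(y)=\frac12\|y-w_t\|^2$ and $\lambda=1$, the competitor saves $\|\by^{i-1}-\bw\|^2-\|\bu-\bw\|^2$. So it is enough for each learner to remove a $\gamma$ fraction of the error that $f^*$ removes. Condition \eqref{eq:edge} asks for a $\gamma$ fraction of all the error, label noise included. Relative conditions of this kind are familiar from agnostic boosting \citep{brukhim}.

\subsection{Non-smooth Loss Functions}

Now let $\cY$ be closed, with Euclidean projection $\Pi_\cY$. In Algorithm~\ref{alg:res}, each learner fits its subgradient plus whatever the previous learner failed to fit.

\begin{algorithm}[h]
\caption{SGB with residuals \citep{hu}}\label{alg:res}
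\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE Observe $x_t$. Put $y_t^0=y_0$ and $y_t^i=\Pi_\cY\big(y_t^{i-1}-\frac{1}{\lambda i}h_i^t(x_t)\big)$ for $i=1,\dots,N$.
\STATE Predict $y_t=\frac1{N+1}\sum_{i=0}^Ny_t^i$, observe $\ell_t$, and put $e_t^0=0$.
\FOR{$i=1$ to $N$}
\STATE Put $g_t^i=\nabla\ell_t(y_t^{i-1})$, \ $p_t^i=e_t^{i-1}+g_t^i$, \ and $e_t^i=p_t^i-h_i^t(x_t)$.
\STATE Update $\mathcal{A}_i$ on input $x_t$ with regression target $p_t^i$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Again $F_t$ denotes the map $x_t\mapsto y_t$ of round $t$, and the test predictor is $\bar F=\frac1T\sum_tF_t$.

\begin{theorem}\label{thm:nonsmooth}
Let the losses be $\lambda$-strongly convex with $\|\nabla\ell_t\|\le G$ on $\cY$, and let every weak learner have edge $\gamma$. Then, on $\mathcal{E}$, Algorithm~\ref{alg:res} satisfies
\[
\frac1T\sum_{t=1}^T\big[\ell_t(y_t)-\ell_t(f^*(x_t))\big]\le r':=\frac{2(G+\sqrt\varepsilon)^2}{\gamma^2\lambda}\cdot\frac{1+\ln N}{N}.
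\]
In the stochastic setting, $\E[\ell(\bar F(x))-\ell(f^*(x))]\le r'+2BN\delta$.
\end{theorem}

Theorem 5.2 of \citet{hu} has the bound $\frac{4c^2G^2}{\lambda N}(1+\ln N+\frac1{8N})$, where $c=\frac2\gamma-1\ge\frac1\gamma$. The limit of $r'$ as $T\to\infty$ is less than half of this. Their pseudocode divides the sum of the $N+1$ partial sums by $N$, and we have normalized it to an average. With their default $y_0=0$, the printed rule is the average of $y_t^1,\dots,y_t^N$. For that average the theorem holds with $2r'$ in place of $r'$, which is still within their bound.

Appendix~\ref{app:nonsmooth} proves both versions. It shows that the usual bound for projected gradient descent remains true with the regression targets in place of the gradients. No bound on the size of the learners' outputs is needed.

\section{CONCLUSION}

Smoothness, the weak learning edge and strong convexity are three statements about one quadratic function, and chaining them proves the exponential guarantee for SGB. The chain also shows that each weak learner needs an edge against only one competitor. For non-smooth losses, a single potential accounts for the residuals and the projection together.

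\begin{thebibliography}{99}\small
\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem[Beygelzimer et~al.(2015)]{beygelzimer}
A.~Beygelzimer, E.~Hazan, S.~Kale, and H.~Luo. Online gradient boosting. In \emph{NIPS}, 2015.
\bibitem[Beznosikov et~al.(2023)]{beznosikov}
A.~Beznosikov, S.~Horv\'ath, P.~Richt\'arik, and M.~Safaryan. On biased compression for distributed learning. \emph{JMLR}, 24, 2023. arXiv:2002.12410.
\bibitem[Brukhim et~al.(2020)]{brukhim}
N.~Brukhim, X.~Chen, E.~Hazan, and S.~Moran. Online agnostic boosting via regret minimization. arXiv:2003.01150, 2020.
\bibitem[Friedman(2001)]{friedman}
J.~H. Friedman. Greedy function approximation: a gradient boosting machine. \emph{Annals of Statistics}, 29, 2001.
\bibitem[Gao et~al.(2025)]{gao}
Y.~Gao, A.~Rodomanov, J.~Rack, and S.~U. Stich. Composite optimization with error feedback: the dual averaging approach. arXiv:2510.03507, 2025.
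\bibitem[Grubb and Bagnell(2011)]{grubb}
A.~Grubb and J.~A. Bagnell. Generalized boosting algorithms for convex optimization. In \emph{ICML}, 2011.
\bibitem[Hazan et~al.(2007)]{hazan}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Hu et~al.(2017)]{hu}
H.~Hu, W.~Sun, A.~Venkatraman, M.~Hebert, and J.~A. Bagnell. Gradient boosting on stochastic data streams. In \emph{AISTATS}, PMLR 54:595--603, 2017. arXiv:1703.00377.
\bibitem[Karimireddy et~al.(2018)]{ksj}
S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
\bibitem[Karimireddy et~al.(2019)]{ef}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019.
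\bibitem[Mason et~al.(1999)]{mason}
L.~Mason, J.~Baxter, P.~Bartlett, and M.~Frean. Boosting algorithms as gradient descent. In \emph{NIPS}, 1999.
\bibitem[Noarov and Roth(2026)]{noarov}
G.~Noarov and A.~Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.
\bibitem[Stich et~al.(2018)]{stich}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi. Sparsified SGD with memory. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\bigskip
\noindent\textbf{Supplementary Material}

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

\begin{proof}
Let $\Delta_i=L(\by^i)-L(\bu)-\frac{\varepsilon}{2\gamma\lambda}$. Fix a stage $i\ge1$, write $\by,\bg,\bh$ for $\by^{i-1},\bg^i,\bh^i$, and put
\[
Q(\bv)=2\ip{\bg}{\bv}-\|\bv\|^2=\|\bg\|^2-\|\bg-\bv\|^2 .
\]
On $\mathcal{E}$ we have
\[
\boxed{\;\frac2\eta(\Delta_{i-1}-\Delta_i)\;\overset{(a)}{\ge}\;Q(\bh)\;\overset{(b)}{\ge}\;\gamma\,Q\big(\lambda(\by-\bu)\big)-\varepsilon\;\overset{(c)}{\ge}\;2\gamma\lambda\,\Delta_{i-1}.\;}
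\]
\begin{itemize}
\item[(a)] Smoothness: since $\beta\eta\le1$, \eqref{eq:L} at $\bw=\by-\eta\bh=\by^i$ gives $L(\by)-L(\by^i)\ge\frac\eta2Q(\bh)$.
\item[(b)] Edge: \eqref{eq:edge} with $\bp=\bg$ reads $Q(\bh)\ge\gamma\|\bg\|^2-\varepsilon$, and $Q$ never exceeds $\|\bg\|^2$.
\item[(c)] Strong convexity: \eqref{eq:L} at $\bw=\bu$, times $2\lambda$, reads $Q(\lambda(\by-\bu))\ge2\lambda\,(L(\by)-L(\bu))$.
\end{itemize}
So $\Delta_i\le(1-\eta\gamma\lambda)\Delta_{i-1}$. Since $\eta\gamma\lambda\le1$ and $\Delta_0\le2B$, we get $\Delta_N\le2B(1-\eta\gamma\lambda)^N$, which is \eqref{eq:regret}.

The stochastic claim is the usual online-to-batch step. Each $F_t$ is independent of both $(x_t,\ell_t)$ and $(x,\ell)$, and these two pairs have the same law. So for any fixed $f\in\mathcal{F}$, convexity of $\ell$ gives
\[
\E\big[\ell(\bar F(x))-\ell(f(x))\big]\le\E\Big[\frac1T\sum_{t=1}^T\big(\ell_t(F_t(x_t))-\ell_t(f(x_t))\big)\Big]\le r+2BN\delta ,
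\]
because the average regret is at most $r$ on $\mathcal{E}$ and at most $2B$ elsewhere. Finally, $\E\,\ell(f^*(x))\ge\inf_{f\in\mathcal{F}}\E\,\ell(f(x))$ even if $f^*$ depends on the stream. This proves \eqref{eq:risk}.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonsmooth}}\label{app:nonsmooth}

\begin{proof}
For the analysis only, append a stage $N+1$ with a perfect learner, so that $\bh^{N+1}=\bp^{N+1}$ and $\be^{N+1}=0$. Put
\[
\bz^i=\by^i-\bu,\qquad \Phi_i=\frac{\lambda i}{2}\|\bz^i\|^2-\ip{\be^i}{\bz^i}.
\]
Then $\Phi_0=0\le\Phi_{N+1}$. Fix $1\le i\le N+1$ and let $\bd=\by^{i-1}-\by^i$. Strong convexity gives $L(\by^{i-1})-L(\bu)\le\ip{\bg^i}{\bz^{i-1}}-\frac\lambda2\|\bz^{i-1}\|^2$. Using $\bp^i=\be^{i-1}+\bg^i=\be^i+\bh^i$ and $\bz^{i-1}=\bz^i+\bd$, we obtain
\begin{align}
L(\by^{i-1})-L(\bu)+\Phi_i-\Phi_{i-1}
&\le\ip{\bp^i}{\bz^{i-1}}-\ip{\be^i}{\bz^i}-\frac{\lambda i}{2}\big(\|\bz^{i-1}\|^2-\|\bz^i\|^2\big)\nonumber\\
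&=\Big[\ip{\bp^i}{\bd}-\frac{\lambda i}{2}\|\bd\|^2\Big]+\ip{\bh^i-\lambda i\,\bd}{\bz^i}\nonumber\\
&\le\frac{\|\bp^i\|^2}{2\lambda i}.\label{eq:step}
\end{align}
In the last step we maximized the bracket over $\bd$. The other term is nonpositive: it equals $\lambda i\,\ip{\bw-\by^i}{\bu-\by^i}$ for $\bw=\by^{i-1}-\frac1{\lambda i}\bh^i$, and $\by^i$ is the projection of $\bw$ onto the convex set $\cY^T$, which contains $\bu$.

On $\mathcal{E}$, every target has norm at most $M=2(G+\sqrt\varepsilon)/\gamma$. Indeed $\|\bp^1\|\le G$, and if $\|\bp^i\|\le M$ for some $i\le N$, then \eqref{eq:edge} and $\sqrt{1-\gamma}\le1-\gamma/2$ give
\[
\|\bp^{i+1}\|\le\|\bp^i-\bh^i\|+G\le(1-\gamma/2)M+\sqrt\varepsilon+G=M .
\]
Write $H_n=\sum_{i=1}^n1/i$. Summing \eqref{eq:step} yields
\begin{equation}\label{eq:sum}
\sum_{i=0}^N\big(L(\by^i)-L(\bu)\big)\le\frac{M^2}{2\lambda}H_{N+1}.
\end{equation}
Divide by $N+1$ and use the convexity of $L$. Since $\frac{H_{N+1}}{N+1}\le\frac{H_N}{N}\le\frac{1+\ln N}{N}$, the average regret is at most $r'$.

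Suppose instead that the prediction is the average of $\by^1,\dots,\by^N$. Removing the term $i=0$ from \eqref{eq:sum} costs $L(\bu)-L(\by^0)$, which is at most $\frac{G^2}{2\lambda}\le\frac14\cdot\frac{M^2}{2\lambda}$ by strong convexity at $\bu$. Since $H_{N+1}+\frac14\le2(1+\ln N)$, dividing by $N$ bounds the average regret by $2r'$.

In both cases the stochastic claim follows from the last paragraph of Appendix~\ref{app:smooth}, with $r'$ or $2r'$ in place of $r$.
\end{proof}

\end{document}
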